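# Weisfeiler–Leman Is Complete on Simple Spectrum Graphs Unless Their Eigenvectors Are Sparse

Claude

*Autonomous unpublished manuscript*

## Abstract

Hordan, Dym and Seppelt showed that every level of the Weisfeiler–Leman (WL) hierarchy fails on some graphs with a simple spectrum. Most eigenvectors of their counterexamples vanish on all but eight vertices. We ask how sparse the eigenvectors of a counterexample must be, and we answer up to an additive constant in the WL level. If every eigenvector of an $n$-vertex simple-spectrum graph has at least $n/(k-1)$ nonzero entries, then $k$-WL identifies the graph. For $k\ge3$ this fails at $n/(k+2)$, even for unweighted graphs. For $k=2$ the threshold is exactly $n/2$. More generally, the WL dimension is at most $\lceil\eta\rceil+1$, where $\eta$ is the sum of the reciprocal support sizes of the eigenvectors. The parameter $\eta$ extends to repeated eigenvalues. On every graph, color refinement becomes discrete after an expected number of at most $2\eta-1$ random individualizations, and this bound is attained.

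## 1 Introduction

The expressive power of Graph Neural Networks (GNNs) is usually measured against the Weisfeiler–Leman hierarchy [14, 16]. Graphs with a simple spectrum are a natural test case, because their isomorphism problem can be solved in polynomial time [1]. Hordan, Dym and Seppelt [10] recently proved that the whole hierarchy fails this test. They turn Cai–Fürer–Immerman (CFI) graphs [2] into eigenvector matrices and obtain, for each $k$, simple-spectrum multigraphs that $k$-WL cannot distinguish.

These eigenvector matrices are very sparse. However large the graph is, three quarters of its eigenvectors are supported on eight vertices. At the other extreme, a low level of the hierarchy suffices when the entire matrix has fewer than $n$ zeros [9]. We study the range in between: *how sparse must the eigenvectors be for $k$-WL to fail?*

Our answer uses one number. For a simple-spectrum graph $A$ with eigenvectors $u_1,\dots,u_n$, define its *localization*
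$$\eta(A)=\sum_{i=1}^n\frac1{|\operatorname{supp}u_i|}.$$
It equals $1$ when no eigenvector has a zero entry, and it is of order $n$ for the graphs of [10]. We show that in the worst case each unit of localization costs one level of the hierarchy, regardless of the number of vertices.

Our contributions are:

1. **Completeness for eigenvectors of large support** (Theorems 1 and 2). The $k$-WL test identifies every simple-spectrum graph with $\eta\le k-1$. The $2$-WL test suffices when each eigenvector is nonzero on more than half of the vertices, and one half is optimal.
2. **A matching lower bound** (Theorem 3). For $k\ge3$, the $k$-WL test fails on unweighted simple-spectrum graphs whose eigenvectors all have at least $n/(k+2)$ nonzero entries. These graphs have $\eta\le k+2$.
3. **A sharp inequality for all graphs** (Theorem 4). With no assumption on multiplicities, at most $2\eta-1$ random individualizations make color refinement discrete in expectation. Hence every graph has WL dimension at most $2\eta$.

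Sections 2 and 3 give context and definitions. Sections 4–6 state the results and outline the arguments. Complete proofs are in Appendices A–C.

## 2 Related Work

**Weisfeiler–Leman and simple spectra.** The closest results are the incompleteness theorem of [10] and the completeness theorem of Hordan, Bechler-Speicher, Lifshitz and Dym [9]. The latter concerns a model weaker than $2$-WL. It assumes fewer than $n$ zeros, so that some vertex lies in every support. If all supports have size at least $s$, replacing that vertex by a hitting set gives WL dimension $O((n/s)\log n)$. This bound grows with $n$ even for $s=0.9n$. We remove the logarithm and determine the leading constant.

Maehara [13] studies which homomorphism counts determine unweighted simple-spectrum graphs. The existence of unweighted counterexamples was left open in [10]. We claim no priority for their existence: the point of Theorem 3 is its support bound.

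**Coherent configurations and WL dimension.** It is known that $2$-WL determines the entries of the spectral projectors; see [5, 17]. The affine structure of eigenvector signs underlies classical isomorphism tests and the PRiSM canonicalization [1, 10]. Related systems of abelian groups appear in the work of Evdokimov and Ponomarenko [3] and of Hirasaka, Kim and Ponomarenko [8].

Kiefer and Neuen [11] and Schneider and Schweitzer [19] bound the WL dimension by a constant fraction of $n$. We take from [19] the general plan of deleting redundant color classes and paying for individualizations with a potential. Our potential and its analysis are different.

**Individualization and localization.** Evdokimov and Ponomarenko [4] bound the base size of a primitive coherent configuration using its standard representation. Theorem 4 needs neither primitivity nor regularity. The quantity $\tau$ defined below is the trace of the average mixing matrix of a quantum walk, studied by Godsil, Guo and Sobchuk [6]. We know of no earlier bound on WL dimension in terms of $\eta$ or $\tau$.

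## 3 Preliminaries

### 3.1 Localization of eigenspaces

A *weighted graph* is a real symmetric $n\times n$ matrix $A$. It may be an adjacency matrix, a Laplacian or a normalized Laplacian. We write $\mathcal E_\lambda$ for its eigenspaces and $m_\lambda$ for their dimensions.

For a subspace $S\subseteq\mathbb R^n$ with orthogonal projector $\Pi$, let $\phi(S)=\sum_x\Pi_{xx}^2$. If $S$ is spanned by a unit vector $u$, this is the inverse participation ratio $\sum_xu(x)^4$.

**Definition 1.** For a weighted graph $A$, put
$$\tau(A)=\sum_\lambda\phi(\mathcal E_\lambda),\qquad \eta(A)=\sum_\lambda\inf_\Delta\phi(\Delta\mathcal E_\lambda),$$
where $\Delta$ ranges over diagonal matrices with positive diagonal.

For the line spanned by $u$, the infimum is $1/|\operatorname{supp}u|$ by Cauchy–Schwarz. So this definition extends the one in Section 1. Cauchy–Schwarz also gives $\phi(S)\ge(\dim S)^2/n$, and hence $1\le\eta\le\tau\le n$.

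### 3.2 The Weisfeiler–Leman hierarchy

We number the levels as in [2]. Thus $1$-WL is color refinement, and $2$-WL has the power of the PPGN architecture [14]. The coordinate-wise variant defined in the appendix of [10] calls our level $k$ level $k+1$. A test *identifies* $A$ if it distinguishes $A$ from every non-isomorphic weighted graph. The least $k$ for which $k$-WL does so is the *WL dimension* of $A$.

We use the bijective game with $k+1$ pebble pairs on graphs $A$ and $B$. In each round Spoiler picks up a pair, Duplicator chooses a bijection $f$ between the vertex sets, and Spoiler places the pair on some $(x,f(x))$. Duplicator must keep the pebbled pairs a partial isomorphism. A position is *winning* if she can do so forever. Subsets of winning positions are winning.

By [2, 7], $k$-WL fails to distinguish $A$ and $B$ exactly when the empty position is winning. Likewise, $\{(x,x')\}$ is winning exactly when $x$ and $x'$ have the same $k$-WL color.

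### 3.3 CFI graphs

We use the form of the construction from [18]. Let $G$ be a graph, let $E(v)$ be the set of edges at $v$, and let $U\subseteq V(G)$. The CFI graph $G_U$ has the vertices $(v,S)$ with $S\subseteq E(v)$, where $|S|$ is odd if $v\in U$ and even otherwise. The vertices with a given $v$ form the *fiber* of $v$. Two vertices $(u,S)$ and $(v,S')$ are adjacent when $uv\in E(G)$ and $uv\notin S\triangle S'$.

## 4 Completeness of WL on graphs with eigenvectors of large support

**Theorem 1.** *Let $k\ge2$, and let $A$ be a weighted graph with a simple spectrum. If $\eta(A)\le k-1$, then $k$-WL identifies $A$. In particular, this holds if every eigenvector has at least $n/(k-1)$ nonzero entries.*

*Proof outline.* The full proof is in Appendix A.

*Step 1: Sign constraints.* An isomorphism amounts to a choice of signs for the eigenvectors. Each color class constrains these signs to an affine space over $\mathbb F_2$. A winning strategy for Duplicator provides locally consistent solutions.

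*Step 2: A potential.* We group the linear functionals on these affine spaces into classes whose values determine one another. Each class receives a weight slightly below $1/c$, where $c$ is the size of the largest color class on which it occurs. Counting dimensions shows that the total weight is less than $\eta(A)$.

*Step 3: One unit per pebble.* We delete redundant color classes and pebble a largest remaining one. This removes weight slightly less than $1$. The pebbled class overlaps the others in at least three incomparable ways, so further functionals merge. These merges supply the missing weight. ∎

At the second level we can find the exact threshold.

**Theorem 2.** *If every eigenvector of a simple-spectrum weighted graph has more than $n/2$ nonzero entries, then $2$-WL identifies the graph. This is false with "at least" in place of "more than".*

**Corollary 1.** *Every GNN family with the distinguishing power of $k$-WL is complete on simple-spectrum graphs with $\eta\le k-1$. PPGN is complete on simple-spectrum graphs whose eigenvectors each vanish on fewer than half of the vertices.*

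## 5 Incompleteness just below the threshold

**Theorem 3.** *For every $k\ge3$ there are arbitrarily large pairs of non-isomorphic graphs, with no weights, loops or multiple edges, such that:*

1. *their adjacency matrices have a simple spectrum;*
2. *every eigenvector has at least $n/(k+2)$ nonzero entries;*
3. *$k$-WL does not distinguish them.*

*Proof outline.* We start from the CFI graphs over $K_{k+2}$ and extend each fiber to a tower of $L$ layers. The Fourier transform splits a tower into $L\times L$ tridiagonal matrices. We choose the edges inside the layers so that the characteristic polynomials of these matrices are irreducible modulo $2$. Hensel's lemma and a comparison of traces then show that all eigenvalues are distinct and have algebraic degree at least $L$. This forces every eigenvector to be nonzero on at least $L$ full layers. Appendix B gives the details. ∎

By Theorems 1 and 3, for every integer $t\ge5$, **the largest WL dimension of a simple-spectrum graph with $\eta\le t$ is $t-1$, $t$ or $t+1$.** This holds for both weighted and unweighted graphs.

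## 6 Canonicalizing graphs with repeated eigenvalues

With repeated eigenvalues, the affine structure used in Section 4 is no longer available. Localization still controls how much symmetry must be broken.

Consider the following procedure. Run color refinement. While some color class has more than one vertex, choose a vertex uniformly from the union of all such classes, give it a new color, and refine again. Each choice is an *individualization*. The final coloring is *discrete*, meaning that all vertices have different colors.

**Theorem 4.** *On every weighted graph $A$, the expected number of individualizations is at most*
$$2\eta(A)-1\le2\tau(A)-1.$$
*There are graphs with arbitrarily large $\eta=\tau$ on which no choice of fewer than $2\eta-1$ vertices gives a discrete coloring.*

The proof, in Appendix C, follows the part of each eigenspace that sums to zero on every color class. One random individualization lowers the total localization of these parts by at least $1/2$ in expectation.

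**Corollary 2.** *Every weighted graph has WL dimension at most $2\eta$. A canonical form can be computed with $n^{2\eta+O(1)}$ operations and comparisons of weights.*

*Proof.* Let $b\le2\eta-1$ be the least length of a tuple whose individualization makes color refinement discrete. With $b+2$ pebble pairs, Spoiler can pebble this tuple and simulate color refinement with the other two pairs. So $(b+1)$-WL identifies the graph. Each such $b$-tuple also orders the vertices by color. The lexicographically least of the reordered matrices is a canonical form. ∎

The algorithm computes no eigenvectors, and it does not need bounded multiplicities. For example, suppose that $A$ has an orthonormal eigenbasis with entries of absolute value at most $\sqrt{C/n}$. Then $\tau\le C\sum_\lambda m_\lambda^2/n$, which can stay bounded when some multiplicities are of order $\sqrt n$.

For a vertex-transitive graph, $\eta=\tau=\sum_\lambda m_\lambda^2/n$. Its WL dimension is therefore at most twice the average multiplicity of its $n$ eigenvalues.

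## 7 Conclusion, Limitations and Future Work

The $k$-WL test can fail on a simple-spectrum graph only if some eigenvector is confined to about a $1/k$ fraction of the vertices. Counterexamples exist at that scale.

Three limitations remain. First, for $k\ge3$ we only place the critical fraction between $1/(k+2)$ and $1/(k-1)$. Second, with repeated eigenvalues, we only place the largest WL dimension at $\eta\le t$ between $t-1$ and $2t$, although the individualization bound is exact. Third, our example at the threshold $n/2$ is weighted, and we do not know whether an unweighted one exists.

## References

[1] L. Babai, D. Yu. Grigoryev, D. M. Mount. Isomorphism of graphs with bounded eigenvalue multiplicity. STOC, 1982.

[2] J.-Y. Cai, M. Fürer, N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 1992.

[3] S. Evdokimov, I. Ponomarenko. On highly closed cellular algebras and highly closed isomorphisms. *Electron. J. Combin.* 6, R18, 1999.

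[4] S. Evdokimov, I. Ponomarenko. On primitive cellular algebras. *Zap. Nauchn. Sem. POMI* 256, 1999.

[5] M. Fürer. Graph isomorphism testing without numerics for graphs of bounded eigenvalue multiplicity. SODA, 1995.

[6] C. Godsil, K. Guo, M. Sobchuk. Diagonal entries of the average mixing matrix. arXiv:1910.02039.

[7] L. Hella. Logical hierarchies in PTIME. *Inform. and Comput.* 129, 1996.

[8] M. Hirasaka, K. Kim, I. Ponomarenko. Schurity and separability of quasiregular coherent configurations. arXiv:1801.01328.

[9] S. Hordan, M. Bechler-Speicher, G. Lifshitz, N. Dym. Spectral graph neural networks are incomplete on graphs with a simple spectrum. NeurIPS, 2025.

[10] S. Hordan, N. Dym, T. Seppelt. Weisfeiler–Leman is incomplete on simple spectrum graphs, so canonicalize them. arXiv:2605.23446.

[11] S. Kiefer, D. Neuen. Bounding the Weisfeiler–Leman dimension via a depth analysis of I/R-trees. arXiv:2402.03274.

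[12] P. Kolaitis, M. Vardi. A game-theoretic approach to constraint satisfaction. AAAI, 2000.

[13] T. Maehara. Distinguishing graphs with simple spectrum by homomorphism counts. arXiv:2610.09042.

[14] H. Maron, H. Ben-Hamu, H. Serviansky, Y. Lipman. Provably powerful graph networks. NeurIPS, 2019.

[15] J. P. Mesirov, M. M. Sweet. Continued fraction expansions of rational expressions with irreducible denominators in characteristic 2. *J. Number Theory* 27, 1987.

[16] C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. AAAI, 2019.

[17] G. Rattan, T. Seppelt. Weisfeiler–Leman and graph spectra. arXiv:2103.02972.

[18] D. E. Roberson. Oddomorphisms and homomorphism indistinguishability over graphs of bounded degree. arXiv:2206.10321.

[19] T. Schneider, P. Schweitzer. An upper bound on the Weisfeiler–Leman dimension. arXiv:2403.12581.

## A Completeness of Weisfeiler–Leman

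### A.1 Affine systems

An *affine system* has a finite set of indices. Each index $X$ has a nonempty finite affine space $D_X$ over $\mathbb F_2$, its *domain*. Each pair of indices has an affine subspace $R_{XY}\subseteq D_X\times D_Y$. We require that $R_{XX}$ is the diagonal and that $R_{YX}$ is the transpose of $R_{XY}$. The *size* of $X$ is $|X|=|D_X|$, a power of two.

A *partial solution* assigns values $a_X\in D_X$ to some indices so that $(a_X,a_Y)\in R_{XY}$ whenever both values are defined. A *solution* assigns a value to every index.

A *$p$-strategy* [12] is a nonempty family of partial solutions on at most $p$ indices, with two properties:

- it is closed under restriction;
- every member on fewer than $p$ indices extends, within the family, to any given index.

The system is *consistent* if for all $X,Y,Z$ and all $(a,b)\in R_{XY}$ there is $d\in D_Z$ with $(a,d)\in R_{XZ}$ and $(b,d)\in R_{YZ}$.

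Given a $p$-strategy with $p\ge3$, we can *tighten* the system: replace each $D_X$ and each $R_{XY}$ by the affine hull of the values and pairs that the strategy uses. The result is consistent, because the affine hull of the used triples projects onto the affine hulls of the used pairs. The strategy remains a strategy, and every solution of the tightened system solves the original one.

**Characters.** Consider a consistent system. Let $V_X$ be the group of affine functions $D_X\to\mathbb F_2$ modulo constants, so that $|V_X|=|X|$. Call $f\in V_X$ and $g\in V_Y$ *linked* if $f(a)+g(b)$ is constant on $R_{XY}$.

By consistency, linking is an equivalence relation. It respects addition and links all the zero elements. It never links two distinct elements of one $V_X$.

We identify linked elements. The groups $V_X$ then become subsets of one set, with a common zero. Each intersection $V_X\cap V_Y$ is a subgroup of both groups, and the two additions agree on it. The nonzero elements of $\bigcup_XV_X$ are the *characters* of the system.

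An affine subspace is cut out by the affine equations that hold on it. Hence $R_{XY}$ is cut out by the equations $f(a)+g(b)=\text{const}$ that come from the elements of $V_X\cap V_Y$.

**The potential.** For a character $P$, let $c_P=\max\{|X|:P\in V_X\}$. Define
$$\theta=\frac45,\qquad \omega(x)=\frac1x-\frac\theta{x^2},\qquad \Psi=\sum_{P:\,c_P\ge4}\omega(c_P).$$
The function $\omega$ is positive and decreasing on $[2,\infty)$. It satisfies $\omega(4)=1/5$ and
$$i\,\omega(y)-\omega(y/i)=\frac{\theta\, i(i-1)}{y^2}.\tag{1}$$

### A.2 From graphs to affine systems

**Lemma 1.** *Let $k\ge2$, let $A$ have a simple spectrum, and suppose that $k$-WL does not distinguish $A$ from $B$. There is a consistent affine system, indexed by the color classes of $A$, with the following properties.*

1. *It has a $(k+1)$-strategy, and each domain has as many elements as its color class.*
2. *If it has a solution, then $A\cong B$.*
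3. *Let $P$ be a character or zero, and let $n_P$ be the number of classes $X$ with $P\in V_X$. The eigenvectors of $A$ can be partitioned so that $P$ receives $n_P$ of them, each supported in the union of these classes.*

*In particular, $\Psi<\eta(A)$.*

*Proof.* Suppose that $\{(x,x'),(y,y')\}$ is winning. Then $(A^t)_{xy}=(B^t)_{x'y'}$ for all $t$. This follows by induction, applying Duplicator's bijection to the sum $(A^{t+1})_{xy}=\sum_z(A^t)_{xz}A_{zy}$.

Taking traces shows that $A$ and $B$ are cospectral. Let $u_i$ and $u_i'$ be corresponding unit eigenvectors. Corresponding spectral projectors are given by the same polynomial in $A$ and in $B$, so
$$u_i(x)u_i(y)=u_i'(x')u_i'(y')\quad\text{for all }i.\tag{2}$$

Let $X$ be a color class of $A$, and let $X'$ be the corresponding class of $B$. By (2), $|u_i|$ on $X$ and $|u_i'|$ on $X'$ are the same constant. Let $K_X$ be the set of $i$ for which this constant is nonzero. For $x\in X$, let $s(x)\in\mathbb F_2^{K_X}$ record the signs of the entries $u_i(x)$. Define $s'$ on $X'$ in the same way. Both maps are injective, since the rows of an orthogonal matrix are distinct.

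Take $x\in X$ and $x'\in X'$. Duplicator's bijection at the position $\{(x,x')\}$ maps $X$ onto $X'$, so (2) gives
$$s(x)+s(X)=s'(x')+s'(X').$$
The same argument for the pair $(A,A)$ shows that $s(x)+s(X)$ does not depend on $x\in X$. Thus $s(X)$ is an affine subspace, and $s'(X')$ is a translate of it. Put
$$D_X=s(X)+s'(X'),\qquad R_{XY}=\{(a,b):a\text{ and }b\text{ agree on }K_X\cap K_Y\}.$$

A winning position assigns the value $s(x)+s'(x')$ to the class of each pebbled pair $(x,x')$. By (2), this assignment is well defined and is a partial solution. These assignments form a $(k+1)$-strategy, and they use every element of every domain. We tighten the system, which leaves the domains unchanged. This proves (1) of the lemma.

A solution glues to a vector $z\in\mathbb F_2^n$ with $s(X)+z|_{K_X}=s'(X')$ for every $X$. Multiply each $u_i$ by $(-1)^{z_i}$. The two eigenvector matrices then have the same set of rows, so $A\cong B$. This proves the second property.

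For the third, fix $x'\in X'$ and identify $X$ with $D_X$ by $x\mapsto s(x)+s'(x')$. Each $P\in V_X$ defines a $\pm1$ function on $X$, up to sign. Extended by zero, these functions form an orthogonal basis of $\mathbb R^n$. Let $H_P$ be the span of the $n_P$ functions that belong to $P$.

If $i\in K_X$, then $u_i|_X$ is a multiple of the function that belongs to the coordinate map $a\mapsto a_i$. For fixed $i$, these coordinate maps are all linked. Hence each eigenvector lies in a single $H_P$. The eigenvectors form a basis, so exactly $n_P$ of them lie in $H_P$.

Finally, each of the $n_P$ eigenvectors of a character $P$ has at most $n_Pc_P$ nonzero entries. Together they contribute at least $1/c_P$ to $\eta(A)$. The eigenvectors in $H_0$ contribute a further positive amount. So $\Psi<\eta(A)$. ∎

### A.3 Removing redundant indices

Fix a consistent system. The *faces* of $X$ are the inclusion-maximal subgroups among the intersections $V_X\cap V_Y$ with $Y\ne X$.

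**Lemma 2.** *If $X$ has at most two faces, then every solution on the other indices extends to $X$.*

*Proof.* We may assume that there are other indices. Choose $Y$ and $Z$, possibly equal, that give all the faces of $X$. By consistency, some $a\in D_X$ is compatible with both $a_Y$ and $a_Z$.

Let $T\ne X$. Without loss of generality, $V_X\cap V_T\subseteq V_Y$. Represent an element of $V_X\cap V_T$ by functions $f,g,h$ on $D_X,D_Y,D_T$. Choose their constants so that $f=g$ on $R_{XY}$ and $g=h$ on $R_{YT}$. By consistency, the corresponding equation of $R_{XT}$ is $f=h$. It holds at $(a,a_T)$, since $f(a)=g(a_Y)=h(a_T)$. Hence $(a,a_T)\in R_{XT}$. ∎

Call $X$ *removable* in either of two cases:

- **(a)** $|X|\le2$, or $V_X\subseteq V_Y$ for some $Y\ne X$;
- **(b)** no index satisfies (a), and $X$ has maximum size and at most two faces.

**Lemma 3.** *A removable index has at most two faces, and deleting it does not increase $\Psi$.*

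*Proof.* In case (a) there is at most one face, and $\Psi$ does not change.

In case (b), let $c=|X|$. Only the characters in $V_X$ can change their contribution. Before the deletion they contribute $(c-1)\omega(c)$.

Let $V_X\cap V_Y$ be a face of size $i$. Since no index satisfies (a), we have $2i\le c$ and $2i\le|Y|$. After the deletion, the characters in this face contribute at most $(i-1)\omega(2i)$. The function $(x-2)\omega(x)=(1-2/x)(1-\theta/x)$ is increasing on $[2,\infty)$. So each face contributes at most $\frac12(c-2)\omega(c)$, and the claim follows. ∎

### A.4 One pebble lowers the potential by one

**Lemma 4.** *Consider a nonempty consistent system with no removable index, and let $X$ have maximum size. Then $\Psi\ge1$.*

*Moreover, consider any consistent system on the same indices with $D'_Y\subseteq D_Y$, $R'_{YZ}\subseteq R_{YZ}$ and $|D'_X|=1$. Its potential satisfies $\Psi'\le\Psi-1$.*

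*Proof.* Throughout, $|Y|$ means the size in the first system. Put $c=|X|\ge4$ and $\varepsilon=\omega(c)$. Every character $P$ has $4\le c_P\le c$, so it contributes at least $\varepsilon$ to $\Psi$. Define
$$\delta=1-(c-1)\varepsilon=\varepsilon+\theta/c.$$
Since $c\ge4$, we have $\theta/c\le\varepsilon$, and so $\delta\le2\varepsilon$.

Choose three distinct faces $I_1,I_2,I_3$ of $X$. They are incomparable, so each has at least two elements. For each $j$, let $Y_j\neq X$ have maximum size subject to $V_X\cap V_{Y_j}=I_j$. Since $Y_j$ is not removable, $I_j$ is a proper subgroup of $V_{Y_j}$. In particular, at least two characters lie outside $V_X$, and $\Psi\ge(c+1)\varepsilon\ge1$.

We will use the following observation several times.

> (†) If $V_Y$ contains a coset of $I_j$ in $V_{Y_j}$ other than $I_j$ itself, then $V_X\cap V_Y=I_j$.

Indeed, $Y\ne X$, the subgroup $V_Y\cap V_{Y_j}$ contains $I_j$, and $I_j$ is a face.

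*Comparing the two systems.* Restriction of functions gives a surjective homomorphism $V_Y\to V'_Y$. Let $N_Y$ be its kernel, and let $i_Y=|N_Y|$. Linked functions have linked restrictions. So these homomorphisms combine into a single map $r$, which sends each old character to a new character or to zero. It sends all of $V_X$ to zero.

For a new character $Q$, put $C_Q=r^{-1}(Q)$. The set $C_Q\cap V_Y$ is a coset of $N_Y$ if $Q\in V'_Y$, and it is empty otherwise. Define the *saving* of $Q$ as
$$\sigma(Q)=\sum_{P\in C_Q}\omega(c_P)-\omega(c'_Q).$$

Call $Y$ a *leader* of $Q$ if $|Y|$ is maximum subject to $Q\in V'_Y$. In that case the $i_Y$ characters in $C_Q\cap V_Y$ have $c_P=|Y|$, and $c'_Q\ge|Y|/i_Y\ge2$. By (1),
$$\sigma(Q)\ \ge\ \sum_{P\in C_Q\setminus V_Y}\omega(c_P)+\frac{\theta\,i_Y(i_Y-1)}{|Y|^2}\ \ge\ 0.\tag{3}$$

Let $\Sigma$ be the sum of all savings, plus the sum of $\omega(c_P)$ over the characters $P\notin V_X$ with $r(P)=0$. Then
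$$\Psi-\Psi'\ge(c-1)\varepsilon+\Sigma.$$
It therefore suffices to show $\Sigma\ge\delta$. In particular, we are done whenever $\Sigma\ge2\varepsilon$.

We have $I_j\subseteq N_{Y_j}$. If this inclusion is strict for some $j$, then at least two characters outside $V_X$ are sent to zero, and we are done. So assume that $N_{Y_j}=I_j$ for $j=1,2,3$.

*Case 1: $c=4$.* Here we count directly. Every old character contributes $1/5$ to $\Psi$, and every new character contributes at most $1/5$ to $\Psi'$. By (†), the sets $V_{Y_j}\setminus I_j$ are three distinct pairs. The map $r$ identifies the two elements of each pair. A simple graph with three edges has a spanning forest with at least two edges, so these identifications remove at least two characters. The three characters of $X$ also disappear. Hence $\Psi-\Psi'\ge1$.

*Case 2: $c\ge8$, and no new character lies in two of the groups $V'_{Y_j}$.* Fix $j$, and write $y=|Y_j|$ and $i=|I_j|$. Let $Q$ be one of the $y/i-1$ characters in $V'_{Y_j}$, and let $Y$ be a leader of $Q$.

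- If $C_Q\not\subseteq V_Y$, then $\sigma(Q)\ge\varepsilon$ by (3).
- If $C_Q\subseteq V_Y$, then (†) and the choice of $Y_j$ give $|Y|\le y$. So $Y_j$ is also a leader, and $\sigma(Q)\ge\theta i(i-1)/y^2$.

The characters in $V'_{Y_j}$ therefore save at least
$$\min\Big\{\varepsilon,\ \frac{\theta(i-1)(y-i)}{y^2}\Big\}\ \ge\ \frac{\theta(c-2)}{c^2}.$$
Here we used that $(i-1)(y-i)\ge y-2$ for $2\le i\le y/2$, and that $(y-2)/y^2$ decreases for $y\ge4$. Summing over $j$ gives
$$\Sigma\ge\frac{12c-24}{5c^2}\ge\frac{9c-4}{5c^2}=\delta.$$

*Case 3: $c\ge8$, and some new character $Q$ lies in two of the groups $V'_{Y_j}$.* By (†), no $V_Y$ contains $C_Q$. In particular, $|C_Q|\ge3$.

If some leader of $Q$ misses two elements of $C_Q$, then $\sigma(Q)\ge2\varepsilon$. So assume that every leader misses exactly one. Let $Y$ be a leader, and let $P$ be the element it misses. Then $i_Y=|C_Q|-1\ge2$.

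If $c_P\le c/2$, then (3) and (1) give
$$\sigma(Q)\ge\omega(c/2)+2\theta/c^2=2\varepsilon.$$

Otherwise $P\in V_Z$ for some $Z$ of size $c$. Then $Z$ is a leader of $Q$, and so $|Y|=c$ as well. The set $C_Q\cap V_Y\cap V_Z$ has $|C_Q|-2\ge1$ elements. It is a fiber of the homomorphism $r$ on $V_Y\cap V_Z$. Hence $|C_Q|-2$ and $|C_Q|-1$ are both powers of two. It follows that $|C_Q|=3$, that $i_Y=i_Z=2$, and that $r$ is injective on $V_Y\cap V_Z$. By (3),
$$\sigma(Q)\ge\varepsilon+2\theta/c^2.$$

Since $Y$ and $Z$ have size $c$, each is a leader of all of its new characters. Suppose that they share a second new character $\tilde Q$. By injectivity, the two elements of $C_{\tilde Q}\cap V_Z$ do not both lie in $V_Y$. So $\sigma(\tilde Q)\ge\varepsilon$, and we are done.

If they share no second character, then they have $2(c/2-2)=c-4$ distinct new characters besides $Q$. Each saves at least $2\theta/c^2$. Hence
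$$\Sigma\ge\varepsilon+\frac{2\theta(c-3)}{c^2}\ge\varepsilon+\frac\theta c=\delta.\qquad∎$$

### A.5 Summary

*Proof of Theorem 1.* We claim that a consistent system with a $p$-strategy and $\Psi<p-2$ has a solution. The theorem then follows from Lemma 1 with $p=k+1$.

We use induction on $\sum_X|X|$. The empty system is trivial. If some index is removable, we delete it and apply Lemma 3, the induction hypothesis and Lemma 2.

Otherwise Lemma 4 gives $\Psi\ge1$, so $p\ge4$. Let $X$ have maximum size, and let $a$ be a value that the strategy uses at $X$. Consider the partial solutions on at most $p-1$ indices whose union with $\{X\mapsto a\}$ belongs to the strategy. They form a $(p-1)$-strategy. Tightening with respect to it gives a consistent system with $D'_X=\{a\}$. By Lemma 4, its potential is less than $p-3$. By induction it has a solution, which also solves the original system. ∎

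*Proof of the first statement of Theorem 2.* Take the system of Lemma 1 with $k=2$. Let $X$ have maximum size $c$, and put $\mathcal U=\bigcup_YV_Y$.

By the third property in Lemma 1, for each $P\in\mathcal U$ the classes $Y$ with $P\in V_Y$ cover more than $n/2$ vertices. This has two consequences.

- Any two elements $P,Q\in\mathcal U$ lie in a common $V_Y$. Their sum is therefore defined, and it does not depend on $Y$.
- Every $P\in\mathcal U$ has $n_P>n/(2c)$. Since $\sum_Pn_P=n$, we get $|\mathcal U|<2c$.

Suppose that some $P\in\mathcal U$ lies outside $V_X$. The $c$ elements $P+Q$ with $Q\in V_X$ are distinct, because $P+(P+Q)=Q$. They lie outside $V_X$, because $(P+Q)+Q=P$. So $|\mathcal U|\ge2c$, a contradiction.

Thus $V_Y\subseteq V_X$ for every $Y$. Deleting the indices other than $X$ one at a time and applying Lemma 2 gives a solution. ∎

## B Counterexamples with eigenvectors of large support

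### B.1 Definition of the graphs

Let $k\ge3$ and $c=2^k$. The base graph is $K_{k+2}$, on the vertices $1,\dots,k+2$. Each of its CFI fibers has $c$ elements.

We use the following theorem of Mesirov and Sweet [15]. For every irreducible $f\in\mathbb F_2[x]$ of degree $L$, there are $d_1,\dots,d_L\in\mathbb F_2$ such that the recurrence
$$p_{-1}=0,\qquad p_0=1,\qquad p_j=(x+d_j)p_{j-1}+p_{j-2}$$
ends in $p_L=f$. Equivalently, $f$ is the characteristic polynomial of the tridiagonal matrix with diagonal $d_1,\dots,d_L$ and with ones next to the diagonal.

Let $L\ge c$ be a sufficiently large odd number. Choose distinct irreducible polynomials $f_1,\dots,f_{k+2}\in\mathbb F_2[x]$ of degree $L$ whose coefficient of $x^{L-1}$ is $1$. Enough of them exist, because the substitution $x\mapsto x+1$ flips this coefficient. Let $(d_{v,j})_j$ be a diagonal for $f_v$. Its sum is $1$.

For each base vertex $v$, fix a basis $z_1,\dots,z_k$ of the group of even subsets of $E(v)$. Define sets $g_{v,1},\dots,g_{v,L}\subseteq\{z_1,\dots,z_k\}$ as follows.

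- For $i\ge2$, put $z_i$ into the first $2^{i-1}$ sets.
- Put $z_1$ into $g_{v,j}$ exactly when this is needed to make $|g_{v,j}|\equiv d_{v,j}\pmod2$.

Let $N_i$ be the number of sets that contain $z_i$. Then $N_1$ is odd. So for every $i$, the number $N_i$ is an odd multiple of $2^{i-1}$.

Define $G_0$ and $G_1$ from the CFI graphs with $U=\varnothing$ and $U=\{1\}$, respectively. Replace each vertex $(v,S)$ by a path $(v,S,1),\dots,(v,S,L)$. Keep the CFI edges among the vertices with last coordinate $1$. Finally, join $(v,S,j)$ and $(v,S',j)$ whenever $S\triangle S'\in g_{v,j}$.

Both graphs are simple and have $n=(k+2)cL$ vertices. The vertices with a given $v$ form a *tower*, and those with a given pair $(v,j)$ form a *layer*.

### B.2 Spectrum and supports

For each $v$, let $T$ range over representatives of the subsets of $E(v)$ modulo complementation. Choose the representatives to include the empty set and all singletons. Let $\chi_{v,T,j}$ be the vector with entry $c^{-1/2}(-1)^{|S\cap T|}$ at $(v,S,j)$ and with zeros outside that layer. These vectors form an orthonormal basis.

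For fixed $(v,T)$, the edges inside tower $v$ act on the vectors $\chi_{v,T,j}$ by an integer tridiagonal matrix $J_{v,T}$. It has ones next to the diagonal, and its $j$-th diagonal entry is $\sum_{z\in g_{v,j}}(-1)^{|z\cap T|}$. Therefore
$$\det(xI-J_{v,T})\equiv f_v\pmod2,\qquad \operatorname{tr}J_{v,T}=\sum_{i=1}^k(-1)^{|z_i\cap T|}N_i.$$

Different $T$ give different sign patterns in the trace. If two patterns first differ at position $i$, then the traces differ by an odd multiple of $2^i$. So for fixed $v$, the traces are pairwise distinct modulo $2c$.

For a base edge $e=uv$, the adjacency matrix between the two first layers is
$$\frac c2\Big(\chi_{u,\varnothing,1}\,\chi_{v,\varnothing,1}^\top+\chi_{u,\{e\},1}\,\chi_{v,\{e\},1}^\top\Big).$$
In our basis, both graphs are thus given by the same block-diagonal integer matrix. It has three kinds of blocks:

- one block that joins all the matrices $J_{v,\varnothing}$;
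- for each edge $e=uv$, one block that joins $J_{u,\{e\}}$ and $J_{v,\{e\}}$;
- each remaining $J_{v,T}$ on its own.

The nonzero joining entries equal $c/2$, and each $v$ occurs at most once in a block.

**Lemma 5.** *The graphs $G_0$ and $G_1$ have a simple spectrum, and every eigenvector has at least $n/(k+2)$ nonzero entries.*

*Proof.* Expand the characteristic polynomial of a block as a determinant. A term that uses a joining entry uses at least two. Since $k\ge3$, the number $(c/2)^2$ is divisible by $2c$. So modulo $2c$, this polynomial is the product of the characteristic polynomials of the matrices $J_{v,T}$ in the block.

These factors are pairwise coprime modulo $2$. By Hensel's lemma, the polynomial of the block factors over the $2$-adic integers into monic polynomials $F_{v,T}\equiv f_v\pmod2$. Such a lifted factorization is unique modulo every power of $2$. Hence
$$F_{v,T}\equiv\det(xI-J_{v,T})\pmod{2c}.$$

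Each $F_{v,T}$ is irreducible over the $2$-adic field, since it is irreducible modulo $2$. The polynomials $F_{v,T}$ are also pairwise distinct. For different $v$ they differ modulo $2$, and for the same $v$ their coefficients of $x^{L-1}$ differ modulo $2c$.

The characteristic polynomial of each graph is the product of all the $F_{v,T}$. It is therefore squarefree, and each of its roots has degree at least $L$ over $\mathbb Q$.

Since the spectrum is simple, every eigenvector lies in one block. Suppose that it has $s$ nonzero coordinates in our basis. Its eigenvalue is then an eigenvalue of an $s\times s$ integer principal submatrix, so $s\ge L$. The basis vectors of one block have disjoint supports of size $c$. Hence the eigenvector has at least $cL=n/(k+2)$ nonzero entries. ∎

### B.3 No isomorphisms

**Lemma 6.** *The graphs $G_0$ and $G_1$ are not isomorphic.*

*Proof.* An isomorphism preserves spectral projectors, so it preserves the projector onto each block. For the block of $e=uv$, the diagonal of this projector is supported exactly on towers $u$ and $v$. Intersecting these supports shows that every tower is preserved. The first layer of a tower consists of its vertices with a neighbor in another tower, so first layers are preserved too.

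Write $(v,S_v,1)$ for the image of $(v,\varnothing,1)$. The vertices $(v,\varnothing,1)$ form a clique in $G_0$. Hence each base edge $uv$ lies in both of $S_u,S_v$ or in neither, and $\sum_v|S_v|$ is even. But in $G_1$ exactly one of the sets $S_v$ has odd size. ∎

### B.4 Weisfeiler–Leman indistinguishability

**Lemma 7.** *The $k$-WL test does not distinguish $G_0$ and $G_1$.*

*Proof.* This is the usual CFI strategy [2]. For a set $z$ of base edges, *translation by $z$* sends $(v,S,j)$ to $(v,S\triangle(z\cap E(v)),j)$.

Duplicator maintains an unpebbled tower $r$ and an edge set $z$ whose odd-degree vertices are $\{1\}\triangle\{r\}$. She keeps all pebbled pairs related by translation by $z$. Outside tower $r$, this translation is an isomorphism between the two graphs, so the position is a partial isomorphism. Initially $r=1$ and $z=\varnothing$.

When Spoiler picks up a pair, at most $k$ towers remain pebbled. So there is a second unpebbled tower $r'$. Put $z'=z\triangle\{rr'\}$. Duplicator's bijection translates tower $r$ by $z'$ and all other towers by $z$.

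If Spoiler plays outside tower $r$, she keeps $(r,z)$. Otherwise she continues with $(r',z')$. This is valid because $z$ and $z'$ act in the same way on the previously pebbled towers. ∎

Lemmas 5–7 prove Theorem 3.

### B.5 The example at one half

*Proof of the second statement of Theorem 2.* We use the construction of [10] over the base graph $K_4$. It has $16$ vertices.

Define $\chi_{v,T}$ as in Appendix B.2, with $k=2$ and a single layer. As eigenvectors, take the twelve vectors $\chi_{u,\{e\}}\pm\chi_{v,\{e\}}$ for $e=uv$. Add the four vectors that are constant on fibers, with values
$$(1,1,1,1),\quad(1,-1,0,0),\quad(1,1,-2,0),\quad(1,1,1,-3).$$
These sixteen vectors are orthogonal, and each has at least eight nonzero entries. Assign them distinct eigenvalues, using the same assignment for $U=\varnothing$ and $U=\{1\}$.

The weight between $(u,S)$ and $(v,S')$ depends only on $u$, $v$ and $(S\triangle S')\cap E(u)\cap E(v)$. Translations preserve these data. So the strategy of Lemma 7 wins with three pebble pairs.

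An isomorphism would send each vector $\chi_{u,\{e\}}+\chi_{v,\{e\}}$ to its counterpart, up to sign. It would preserve their supports, and hence the fibers. This vector has equal entries at $(u,\varnothing)$ and $(v,\varnothing)$, so the images $(u,S_u)$ and $(v,S_v)$ would agree on $e$. That gives the same parity contradiction as in Lemma 6. ∎

## C Proof of the individualization bound (Theorem 4)

For a subspace $S\subseteq\mathbb R^n$, write $S_v=\{f\in S:f(v)=0\}$. Note that $\phi$ is monotone under inclusion. Also, $\phi(S\oplus S')\ge\phi(S)+\phi(S')$ when $S$ and $S'$ are orthogonal.

**Lemma 8.** *Every subspace $S$ satisfies $\sum_v\big(\phi(S)-\phi(S_v)\big)\ge\dim S$.*

*Proof.* Let $\Pi$ be the projector onto $S$. Coordinates with $\Pi_{vv}=0$ play no role, so we discard them.

The projector onto $S_v$ is $\Pi-\Pi e_ve_v^\top\Pi/\Pi_{vv}$. Its diagonal entry at $x$ is $\Pi_{xx}-t_x$, where $t_x=\Pi_{xv}^2/\Pi_{vv}\le\Pi_{xx}$. Hence
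$$\phi(S)-\phi(S_v)=\sum_xt_x(2\Pi_{xx}-t_x)\ge\sum_x\Pi_{xv}^2\,\frac{\Pi_{xx}}{\Pi_{vv}}.$$
Sum over $v$ and symmetrize in $x$ and $v$. The total is at least
$$\frac12\sum_{x,v}\Pi_{xv}^2\Big(\frac{\Pi_{xx}}{\Pi_{vv}}+\frac{\Pi_{vv}}{\Pi_{xx}}\Big)\ge\sum_{x,v}\Pi_{xv}^2=\dim S.\qquad∎$$

*Proof of Theorem 4.* Fix a positive diagonal matrix $\Delta_\lambda$ for each eigenvalue, and put $M=\sum_\lambda\phi(\Delta_\lambda\mathcal E_\lambda)\ge1$. It suffices to prove the bound $2M-1$ and then take the infimum.

Let $\pi$ be a partition that is stable under color refinement. The space of vectors that are constant on its classes is $A$-invariant. So is its orthogonal complement $W_\pi$, which consists of the vectors that sum to zero on every class. Define
$$S^\lambda(\pi)=\Delta_\lambda(W_\pi\cap\mathcal E_\lambda),\qquad\Phi(\pi)=\sum_\lambda\phi\big(S^\lambda(\pi)\big).$$
By invariance, $\sum_\lambda\dim S^\lambda(\pi)=\dim W_\pi$.

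Suppose that $N>0$ vertices lie in classes of size at least two. Then $\dim W_\pi\ge N/2$, and every vector in $W_\pi$ vanishes outside these $N$ vertices.

Let $\pi_v$ be the stable partition obtained after individualizing $v$. Every vector in $W_{\pi_v}$ lies in $W_\pi$ and vanishes at $v$. Hence $S^\lambda(\pi_v)\subseteq S^\lambda(\pi)_v$. For $v$ uniform among the $N$ vertices, Lemma 8 gives
$$\mathbb E_v\,\Phi(\pi_v)\le\Phi(\pi)-\frac{\dim W_\pi}{N}\le\Phi(\pi)-\frac12.\tag{4}$$
By induction on $\dim W_\pi$, the expected number of individualizations starting from $\pi$ is at most $2\Phi(\pi)$.

We now improve the estimate for the first step. Let $\pi$ be the initial stable partition, and let $w=\dim W_\pi$. If $w=0$, there is nothing to prove. The orthogonal complements of the spaces $S^\lambda(\pi)$ inside $\Delta_\lambda\mathcal E_\lambda$ have total dimension $n-w$. Since $\phi(S)\ge(\dim S)/n$ for every subspace $S$, we obtain
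$$\Phi(\pi)\le M-\frac{n-w}{n}.$$
By (4), the first individualization lowers $\Phi$ by at least $w/n$ in expectation. So the expected value of $\Phi$ after this step is at most $M-1$. The expected total number of individualizations is therefore at most $1+2(M-1)=2M-1$.

For sharpness, let $n=2h$, where $h$ is a power of two. As eigenvectors, take the $h$ vectors $e_{2j-1}-e_{2j}$, together with the rows of an $h\times h$ Hadamard matrix with each entry written twice. Give them distinct eigenvalues. Then $\eta=\tau=(h+1)/2$.

Each transposition $(2j-1\ \,2j)$ is an automorphism of this graph. A discrete coloring therefore requires an individualized vertex in each of the $h=2\eta-1$ pairs. ∎
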